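# Warm Starts for Linear Programming When Few Variables Change Substantially

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program in $n$ variables has been solved by a feasible path-following method, and its data is then changed. We assume that the new instance is strictly primal-dual feasible and has full row rank. Compare the last iterate with the central point of the new instance that has the same duality measure. Suppose that at most $r\ge1$ primal components differ by more than a factor of 2, and none by more than $e^\Lambda$. We give a randomized strategy that recovers a well-centered feasible point, with essentially the same duality measure, in an expected $n^{o(1)}(r+\sqrt r\,\Lambda)$ solutions of interior-point linear systems in exact arithmetic. It needs no knowledge of $r$, of $\Lambda$, or of which components change. For perturbations of all the data up to half the distance to ill-posedness, this replaces the factor $\sqrt n$ in the estimate of Yıldırım and Wright by $\sqrt r$, at the price of an additive $r$ and a factor $n^{o(1)}$.

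**Key words.** warm start, reoptimization, interior-point methods, linear programming, reweighting

**AMS subject classifications.** 90C51, 90C05, 68W20

## 1. Introduction

This paper concerns the cost of reoptimizing a linear program (LP) after a change in its data. The simplex method is valued for this task because it often needs few pivots when few variables are affected. We seek a guarantee of this kind for a method whose basic operation is the solution of an interior-point linear system. Our results are complexity estimates, and the constants in them are far too large for practical use.

Yıldırım and Wright [20] analyzed strategies that return to a stored iterate of the original run, correct its infeasibility, and follow the new central path from there. Their best estimate is $\sqrt n$ times a logarithm that involves the size of the perturbation and a condition number. The warm start reduces the logarithm, but the factor $\sqrt n$ is that of a cold start.

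Gondzio and Grothey [6] spread the correction over several iterations, and John and Yıldırım [9] compared implementations. Conditions under which a warm start improves the bound for homogeneous methods were given by Skajaa, Andersen, and Ye [19] and by Chen et al. [2]. Recent work on conic problems includes a smoothing technique [1] and an analysis for sequences of small perturbations [7].

Other authors have reduced the factor $\sqrt n$ itself. Lee and Sidford [11] replace it, up to logarithms, by the square root of the rank of the constraint matrix, which does not reflect the perturbation. Nesterov and Todd [14] proposed the Riemannian distance to the target as a benchmark for short-step methods. Nesterov and Nemirovski [13] showed that primal central paths in bounded sets come within a factor of order $n^{1/4}$ of this benchmark.

We know of no published estimate for general LP that is subpolynomial in the dimensions when a bounded number of unidentified variables change by polynomially large factors. We prove such an estimate. Its dependence on the number $r$ of these variables is $r+\sqrt r\,\Lambda$, where $e^\Lambda$ is the largest factor.

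Several of our tools are borrowed. The logarithmic scaling, and the orthogonality calculation that we extend in Proposition 4.2, are those of Permenter [16]. The fixed-point form of the centering equations uses the Chen–Harker–Kanzow–Smale parametrization, as in Jiang, Kyng, and Zöcklein [8], and we solve it by a Peaceman–Rachford iteration [12]. Extending a barrier quadratically outside a window is a device used by Kathuria, Liu, and Sidford [10]. The weight-doubling argument is Clarkson's [5]; see also [3] and the coordinate rescaling in [4]. The main new element is a set of offsets, built from past corrections, which ensures that each doubling delays the method only briefly on average.

Section 2 fixes notation. Section 3 states the main theorem and expresses it in the terms of [20]. Section 4 analyzes a correction computed with a fixed scaling, and section 5 shows how to update the scaling and completes the proof. We compare the estimates in section 6 and conclude in section 7.

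## 2. Preliminaries: Conditioning, neighborhoods, and the unit of work

For $A\in\mathbb R^{m\times n}$ with $n\ge3$, the data $d=(A,b,c)$ defines the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Unmarked norms are Euclidean, and $\|d\|=\max(\|A\|,\|b\|,\|c\|)$. Let $\mathcal F$ be the set of instances that have a feasible point with $(x,s)>0$. Let $\rho(d)$ be the distance from $d$ to the boundary of $\mathcal F$, and let $\mathcal C(d)=\|d\|/\rho(d)\ge1$. An instance in $\mathcal F$ has $\rho(d)>0$ exactly when $A$ has full row rank (see [20, section 2]). For each $\mu>0$, such an instance has a unique *central point*, that is, a feasible point with $x_is_i=\mu$ for all $i$.

The duality measure of a point is $\mu=x^Ts/n$. The neighborhood $\mathcal N_2(\beta)$ consists of the strictly feasible points with $\|(x_is_i-\mu)_i\|\le\beta\mu$. The neighborhood $\mathcal N_{-\infty}(\gamma)$ consists of those with $x_is_i\ge\gamma\mu$ for all $i$. Bars refer to the perturbed instance $\bar d=d+\Delta d$, and we write

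$$\delta_A=\|\Delta A\|/\|d\|,\qquad \delta_b=\|\Delta b\|/\|d\|,\qquad \delta_c=\|\Delta c\|/\|d\|.$$

We quote a bound of Nunez and Freund [15] in the form given in [20, Theorem 2.1].

**Theorem 2.1.** *If $d\in\mathcal F$ and $\rho(d)>0$, then every strictly feasible point with duality measure $\mu$ satisfies*
$$\max(\|x\|,\|y\|)\le\mathcal C(d)\big(\mathcal C(d)+n\mu/\|d\|\big).$$

By a *solve* we mean the solution of one system with matrix $\bar AD^2\bar A^T$, where $D$ is positive diagonal, and a single right-hand side. We include in it $O(1)$ products with $\bar A$ and $\bar A^T$ and $O(n\log n)$ scalar operations. Arithmetic, including square roots and exponentials, is exact. An iteration of the methods in [20] costs one solve.

## 3. Complexity in terms of the variables that change

Let $x^0>0$ and $\mu>0$ be given, and let $(\bar x,\bar y,\bar s)$ be the central point of $\bar d$ for $\mu$. Define

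$$v_i=\ln(\bar x_i/x_i^0),\qquad \Lambda=\|v\|_\infty .$$

Let $r$ be the least positive integer for which

$$\#\{i:\ |v_i|>\ln(2r^{1/4})\}\le r. \tag{3.1}$$

Then $r\le n$, and (3.1) also holds for every larger integer. If at most $r'\ge1$ components change by more than a factor of 2, then $r\le r'$. All $n$ components are allowed to change.

**Theorem 3.1.** *Suppose that $\bar d\in\mathcal F$ and that $\bar A$ has full row rank. There is a randomized algorithm that, given only $\bar d$, $x^0$, and $\mu$, returns a point of $\bar{\mathcal N}_2(0.1)$ with duality measure in $[0.9\mu,1.1\mu]$. Its expected number of solves is at most the smaller of*

$$\psi(n)\,\big(r+\sqrt r\,\Lambda\big),\qquad \psi(n)=\exp\big(O(\sqrt{\log n\log\log n})\big), \tag{3.2a}$$

*and*

$$(\log n)^{O(1)}\big(r^2+r\Lambda\big). \tag{3.2b}$$

*The implied constants are absolute.*

The proof occupies sections 4 and 5. We first relate the theorem to [20], where the goal is a feasible point with duality measure at most $\epsilon\|\bar d\|$. If $\Delta A=0$ and $\delta_{bc}=\delta_c+2\mathcal C(d)\delta_b$ is at most a small multiple of $1/(n\mathcal C(d))$, then Proposition 4.2 and (4.25) of that paper give

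$$O\big(\sqrt n\,\log(\mathcal C(d)^2\delta_{bc}/\epsilon)\big)\quad\text{iterations.} \tag{3.3}$$

The estimates there for $\Delta A\ne0$ have the leading factor $n$.

**Corollary 3.2.** *Let $d\in\mathcal F$, $\rho(d)>0$, and $\|\Delta d\|\le\rho(d)/2$. Fix $\gamma\in(0,1]$, and let $(x^0,y^0,s^0)\in\mathcal N_{-\infty}(\gamma)$ have duality measure $\mu=\epsilon\|d\|/3$, where $\epsilon\le1$. Put*
$$\delta_*=\mathcal C(d)^2(\delta_b+\delta_c)+\mathcal C(d)^4\delta_A .$$
*Then a point of $\bar{\mathcal N}_2(0.1)$ with duality measure at most $\epsilon\|\bar d\|$ can be found in an expected*

$$\psi(n)\Big(r+\sqrt r\,\log\big(1+\delta_*/\epsilon\big)\Big)\quad\text{solves.} \tag{3.4}$$

*The same substitution for $\Lambda$ is valid in (3.2b). The constants depend only on $\gamma$.*

*Proof.* Write $\mathcal C=\mathcal C(d)$. We have $\bar d\in\mathcal F$, $\rho(\bar d)\ge\rho(d)/2$, and $\|d\|/2\le\|\bar d\|\le3\|d\|/2$. Hence $\mathcal C(\bar d)\le3\mathcal C$ and $1.1\mu\le\epsilon\|\bar d\|$. Theorem 2.1 bounds $\|x^0\|$ and $\|y^0\|$ by $2n\mathcal C^2$, and it bounds $\|\bar x\|$ and $\|\bar y\|$ by $18n\mathcal C^2$. The feasibility equations give

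$$(\bar x-x^0)^T(\bar s-s^0)=(\bar x-x^0)^T(\Delta c-\Delta A^Ty^0)-(\bar y-y^0)^T(\Delta b-\Delta Ax^0),$$

which is at most $80n^2\|d\|\delta_*$ in absolute value. Therefore

$$\bar x^Ts^0+\bar s^Tx^0\le2n\mu+80n^2\|d\|\delta_* .$$

Since $\bar x_is_i^0\ge\gamma\mu e^{v_i}$ and $\bar s_ix_i^0=\mu e^{-v_i}$, we obtain $\gamma e^\Lambda\le2n+240n^2\delta_*/\epsilon$. Thus $\Lambda\le\ln(1+\delta_*/\epsilon)+O(\log(n/\gamma))$. The last term is absorbed by the leading factors in (3.2). ∎

Our strategy keeps $\mu$ fixed and maintains an estimate $u$ of $v$. A correction computed with the scaling defined by $u$ either produces the desired point or returns a *signal*, which on balance points from $u$ toward $v$. Each coordinate follows its own signal, damped by a weight, and the weight is doubled when the signal is too large for it. Doublings outside the exceptional set in (3.1) do little harm, and doublings inside it are rare. Most of the analysis goes into showing that the damage done by the latter is quickly repaired.

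## 4. Correction with a fixed scaling

From now on $L=\max(L_0,8\ln n)$, where $L_0$ is a sufficiently large absolute constant. The constants implied in the estimates of Propositions 4.1 to 5.4 are absolute and do not depend on $L_0$. We fix $h\in[1,L]$ and put $H=\cosh h$.

### 4.1. Computing the correction

Given $u\in\mathbb R^n$, let $D=\operatorname{diag}(x_i^0e^{u_i})$, $\tilde x=D^{-1}x$, and $\tilde s=Ds/\mu$. For any $p\in\mathbb R^n$, one solve gives the unique solution of

$$\bar Ax=\bar b,\qquad \bar A^Ty+s=\bar c,\qquad \tilde x+\tilde s=2p. \tag{4.1}$$

Put $z(p)=(\tilde x-\tilde s)/2$. The primal and dual differences of two such solutions are orthogonal, so

$$\|z(p)-z(p')\|=\|p-p'\|. \tag{4.2}$$

Every real $z$ has a unique representation $z=\sinh t+H\zeta$ in which $|t|\le h$, $t\zeta\ge0$, and $\zeta=0$ if $|t|<h$. Define $f(z)=\cosh t+\zeta\sinh t$. This is $\sqrt{1+z^2}$ on $[-\sinh h,\sinh h]$, continued along its tangents. As functions of $z$, $f$ and $\zeta$ have Lipschitz constants $\tanh h$ and $1/H$, and $1\le f\le H(1+|\zeta|)$.

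Applying these maps to the components of $z(p)$ gives a vector $\zeta(p)$ and an *offset*
$$\omega(p)=H\big(p-f(z(p))\big).$$
In this notation,

$$\tilde x_i=e^{t_i}(1+\zeta_i)+\omega_i/H,\qquad \tilde s_i=e^{-t_i}(1-\zeta_i)+\omega_i/H. \tag{4.3}$$

By (4.2), $\|\omega(p)-\omega(p')\|\ge H(1-\tanh h)\|p-p'\|$. Since $H^2(1-\tanh h)\ge1/2$, it follows that

$$\|\zeta(p)-\zeta(p')\|\le2\|\omega(p)-\omega(p')\|. \tag{4.4}$$

To approach a prescribed offset $\hat\omega$, we iterate

$$p\leftarrow f(z(p))+\hat\omega/H. \tag{4.5}$$

This map is a contraction, and its displacement at $p$ is $(\hat\omega-\omega(p))/H$. Each step therefore multiplies $\|\omega(p)-\hat\omega\|$ by at most $\tanh h\le1-e^{-2h}$. The correction has two stages.

*Stage 1.* Starting from $p=0$, iterate (4.5) with $\hat\omega=0$ until $\|\omega\|\le\max(\|\zeta\|,1/4)/100$. Let $\lambda=\lambda(u)$ be the final value of $\|\zeta\|$. If $\lambda\le1/4$, call $u$ *terminal* and return the solution of (4.1).

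*Stage 2* (for nonterminal $u$). The input is a *probe*, meaning a vector $\theta$ with $\|\theta\|\le1$ and $\theta_i\ge e^{-L}$ for all $i$. Continue (4.5) with $\hat\omega=\lambda\theta/20$ until $\lambda\theta/40\le\omega\le\lambda\theta/10$ componentwise. Return the signal $\sigma=\zeta/(2\lambda)$.

**Proposition 4.1.** *Each stage takes $O(e^{2h}L)$ solves. If $u$ is terminal, the point returned lies in $\bar{\mathcal N}_2(0.1)$ and has duality measure in $[0.9\mu,1.1\mu]$. Otherwise Stage 2 ends with $0.78\lambda\le\|\zeta\|\le1.22\lambda$, so that $\|\sigma\|\le1$.*

*Proof.* The map $\omega$ is $2H$-Lipschitz, and $\|p\|\le H(\sqrt n+\|\zeta(p)\|)+\|\omega(p)\|/H$. Hence, for every $p$,
$$\|\omega(0)\|\le3\|\omega(p)\|+2H^2(\sqrt n+\|\zeta(p)\|).$$
Once $\tanh^jh\le1/6$, the $j$th iterate of Stage 1 thus satisfies $\|\omega\|\le4H^2(\tanh^jh)(\sqrt n+\|\zeta\|)$. This gives the count for Stage 1. In Stage 2 it suffices to reduce $\|\omega-\hat\omega\|$ from at most $\lambda$ to $\lambda e^{-L}/40$. The final offsets of the two stages differ by at most $0.11\lambda$ in norm, and (4.4) gives the bounds on $\|\zeta\|$.

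If $u$ is terminal, then $\|\zeta\|\le1/4$ and $\|\omega\|\le1/400$. By (4.3),
$$x_is_i/\mu-1=-\zeta_i^2+2f(z_i)\omega_i/H+\omega_i^2/H^2,$$
and this vector has norm less than $0.07$. Also $\tilde x_i+\tilde s_i=2(f(z_i)+\omega_i/H)>0$. Hence $(x,s)>0$, and the remaining claims follow. ∎

### 4.2. The information in the signal

We measure the error in coordinate $i$ by

$$\Phi_i=\phi(u_i-v_i),\qquad \phi(\xi)=\max(0,e^{|\xi|-h}-1).$$

Call $\sigma_i$ *useful* if $\sigma_i(v_i-u_i)>0$, and *wrong* if this product is negative. Put

$$U=\sum_{\sigma_i\text{ useful}}\Phi_i|\sigma_i|,\qquad W=\sum_{\sigma_i\text{ wrong}}\Phi_i|\sigma_i|.$$

These quantities depend on $v$ and appear only in the analysis.

**Proposition 4.2.** *For every nonterminal $u$ and every probe $\theta$,*

$$\lambda+\frac1\lambda\sum_i\frac{\Phi_i^2}{1+\Phi_i}+\theta^T\Phi+e^{2h}W\le160\,U. \tag{4.6}$$

*Proof.* Let $\xi_i=v_i-u_i$. The scaled central point has components $(e^{\xi_i},e^{-\xi_i})$. By orthogonality, the numbers $E_i=-(\tilde x_i-e^{\xi_i})(\tilde s_i-e^{-\xi_i})$, evaluated at the end of Stage 2, sum to zero. Dropping the index and substituting (4.3), we find

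$$
\begin{aligned}
E={}&2(\cosh(\xi-t)-1)-2\zeta\sinh(\xi-t)+\frac{2\omega}{H}(\cosh\xi-\cosh t)\\
&+\Big[\zeta^2-\frac{2\omega\zeta\sinh t}{H}-\frac{\omega^2}{H^2}\Big].
\end{aligned}
$$

Here $\omega>0$, and the bracket is at least $\zeta^2/2-3\omega^2$.

Suppose that $|\xi|<h$, so that $\Phi=0$. The first term is at least $(\xi-t)^2$. The second is nonnegative. The third is at least $-2\omega|\xi-t|\ge-\omega^2-(\xi-t)^2$. Thus $E\ge\zeta^2/2-4\omega^2$.

Suppose next that $\xi\ge h$; the case $\xi\le-h$ is symmetric. The first term is at least $2(\cosh(\xi-h)-1)=\Phi^2/(1+\Phi)$. If $\zeta>0$, then $t=h$ and the second term is at least $-2\Phi|\zeta|$. If $\zeta<0$, then $t=-h$ and the second term is at least $e^{2h}\Phi|\zeta|$. The third term is at least $\omega\Phi$, because $\cosh\xi-\cosh h\ge\Phi\sinh h$ and $2\tanh h\ge1$.

Summing over the coordinates gives

$$0\ge\tfrac12\|\zeta\|^2-4\|\omega\|^2+\sum_i\frac{\Phi_i^2}{1+\Phi_i}+\frac\lambda{40}\theta^T\Phi+2\lambda e^{2h}W-4\lambda U .$$

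The first two terms total at least $\lambda^2/4$, by Proposition 4.1 and $\|\omega\|\le\lambda/10$. Multiplying by $40/\lambda$ yields (4.6). ∎

## 5. Updating the scaling

### 5.1. The strategy

Until the last paragraph of this section, $r$ denotes an integer in $[1,n]$ that satisfies (3.1) and is known to the algorithm. Put $\Gamma=2r^{1/4}$ and $K=\{i:|v_i|>\ln\Gamma\}$, so that $|K|\le r$. The set $K$ is not known. Let

$$\eta=L^{-2},\qquad N=L^{10},\qquad k=\big\lceil\sqrt{L/\ln L}\,\big\rceil,\qquad T=\big\lceil L^5\sqrt R\,\big\rceil .$$

The remaining parameters are chosen in one of two ways, corresponding to (3.2a) and (3.2b):

$$e^{2h}=L(2N)^k,\qquad \alpha_0=e^{-3L/k}/(2N),\qquad R=40L^3r/\alpha_0; \tag{5.1a}$$

$$e^{2h}=L,\qquad \alpha_0=1/(2T),\qquad R=(160L^8r)^2. \tag{5.1b}$$

Since $r\le n\le e^{L/8}$, both choices satisfy $1\le h\le L$ and

$$R\ge40L^3r/\alpha_0,\qquad L^{12}r\le R\le e^{L/2},\qquad L^5\le T\le R. \tag{5.2}$$

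The state consists of $u$ and a vector $w$ of weights, with $n^{-1/2}\le w_i\le2$ and $\|w\|^2\le4R$. Define

$$g(\xi)=\max\{1,e^{|\xi|-h}/(2\Gamma)\},\qquad g_\kappa(\xi)=\min\{1,g(\xi)/\kappa\}.$$

For nonterminal $u$, let $J=\{i:g(u_i)>1\}$. Let $\kappa=\kappa(u)$ be the least number $\kappa\ge\lambda/\sqrt R$ such that $\sum_{i\in J}g_\kappa(u_i)^2\le R$; it can be found by sorting. Define $q=q(u,w)$ by

$$\sqrt R\,q_i=\begin{cases}w_i+g_\kappa(u_i),&i\in J,\\ w_i,&i\notin J.\end{cases}$$

Then $\|q\|\le3$ and $q_i\ge(nR)^{-1/2}\ge4e^{-L}$.

The algorithm starts from $u=0$ and $w_i=n^{-1/2}$, and it proceeds in *epochs*. It applies Stage 1 to each scaling it reaches and stops as soon as one is terminal. An epoch begins at a nonterminal state $(u^0,w^0)$ with $\|w^0\|^2\le R$. It fixes $\kappa_0=\kappa(u^0)$, draws $\tau$ uniformly from $\{0,\dots,T-1\}$, and performs the following *round* for $t=0,\dots,\tau-1$.

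1. Define $\nu^t\ge0$ from the earlier signals of this epoch by
$$(\nu_i^t)^2=\frac1L\sum_{l=1}^{\lceil\log_2T\rceil}\ \sum_{j<t}2^{-l}(1-2^{-l})^{t-1-j}(\sigma_i^j)^2 .$$
2. Obtain $\sigma^t$ from Stage 2 at $u^t$, with the probe $(q(u^t,w^t)+\nu^t)/4$.
3. For each $i$, put $a_i^t=w_i^t+g_{\kappa_0}(u_i^t)$. If $|\sigma_i^t|>a_i^t$, we say that $i$ *overflows*; double $w_i$ and leave $u_i$ unchanged. Otherwise leave $w_i$ unchanged, add $\eta\sigma_i^t/a_i^t$ to $u_i$, and clip the result to $[u_i^0-L,u_i^0+L]$.

The next epoch begins at $u^\tau$ with the weights

$$w_i'=\max\{n^{-1/2},\,e^{-2T/R}w_i^\tau\}. \tag{5.3}$$

We check that these steps are well defined. The inner sums in step 1 are moving averages, which can be updated in $O(nL)$ operations per round. They give $\|\nu^t\|\le1$, so step 2 uses a valid probe. An overflow requires $w_i<|\sigma_i|\le1$. Hence the weights never exceed 2, and $\|w\|^2$ grows by at most 3 per round, to at most $R+3T\le4R$. Finally,
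$$\|w'\|^2\le1+e^{-4T/R}(R+3T)\le1+Re^{-T/R}\le R.$$

We need one further property of $\nu^t$. Let $I=[t',t)$ be an interval of rounds, and let $I'\subseteq I$. For the least $l\ge1$ with $2^l\ge|I|$, each $j\in I$ has coefficient at least $1/(8|I|)$ in the $l$th inner sum. The Cauchy–Schwarz inequality then gives

$$\sum_{j\in I'}|\sigma_i^j|\le\sqrt{8L\,|I|\,|I'|}\;\nu_i^t. \tag{5.4}$$

We measure progress by

$$P(u,w)=\lambda+\frac1\lambda\sum_i\frac{\Phi_i^2}{1+\Phi_i}+q^T\Phi .$$

**Proposition 5.1.** *At every nonterminal state,*

$$\max\Big\{\frac14,\ \frac{\|\Phi\|_1}{\sqrt{nR}},\ \frac{\kappa\sqrt R}2\Big\}\le P\le640\|\Phi\|_1 .$$

*Proof.* The upper bound follows from (4.6) with $\theta=q/4$. The first two lower bounds are immediate, and so is the third if $\kappa=\lambda/\sqrt R$. Otherwise $\sum_Jg_\kappa(u_i)^2=R$ by continuity, and the indices in $J\setminus K$ contribute at least $R-r\ge R/2$. For these indices,
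$$\Phi_i\ge e^{|u_i|-h}/\Gamma-1=2g(u_i)-1\ge\kappa g_\kappa(u_i).$$
Hence $q^T\Phi\ge\kappa\sqrt R/2$. ∎

### 5.2. Estimates within an epoch

In this subsection and the next we ignore $\tau$. We let the epoch run until it has completed $T$ rounds or reached a terminal scaling, and we denote its rounds by $0,\dots,T'-1$. This sequence is deterministic. A round is *bad* if some index of $K$ overflows in it, and *regular* otherwise.

For $t<T'$, let $P_t$, $U_t$, $W_t$, and $\Phi^t$ be the values in round $t$, and put $Q_t=(\nu^t)^T\Phi^t$. By (4.6),

$$F_t:=P_t+Q_t+e^{2h}W_t\le640\,U_t. \tag{5.5}$$

Clipping ensures that $1+\Phi_i^t\le e^L(1+\Phi_i^0)$. Together with Proposition 5.1, this gives the crude bound

$$F_t\le640e^L(n+\|\Phi^0\|_1)\le e^{2L}P_0. \tag{5.6}$$

For a sharper bound we charge the useful signals to the potential $M_t=\sum_iM_i^t$, where

$$M_i^t=\frac1\eta\left|\int_{v_i}^{u_i^t}\phi(\xi-v_i)\big(w_i^t+g_{\kappa_0}(\xi)\big)\,d\xi\right|,\qquad 0\le t\le T'.$$

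**Proposition 5.2.** (i) *We have $M_0\le2\eta TP_0$.*

(ii) *If round $t$ is regular, then $U_t\le2(M_t-M_{t+1})+4W_t+O(\eta P_0)$.*

(iii) *Let $I=[t',t)$ with $t<T'$, and let $I'\subseteq I$ contain all the bad rounds of $I$. Then*

$$M_t-M_{t'}\le2\sum_{j\in I\setminus I'}W_j+\eta^{-1}\sqrt{8L\,|I|\,|I'|}\;Q_t+O(\eta P_0|I|).$$

*Proof.* The logarithms of $1+\phi$ and $g_{\kappa_0}$ are 1-Lipschitz, a fact we use throughout.

For (i), consider the point at distance $\xi$ from $u_i^0$ on the segment toward $v_i$. There the factor $\phi$ is at most $e^{-\xi}\Phi_i^0$, and it vanishes if $\xi\ge\Phi_i^0$. The function $g_{\kappa_0}$ is at most $\min\{1,e^\xi g_{\kappa_0}(u_i^0)\}$. Splitting the integral at $\xi=L$ gives

$$\eta M_i^0\le\Phi_i^0\big(w_i^0+e^{-L}+g_{\kappa_0}(u_i^0)\min(L,\Phi_i^0)\big).$$

Now $e^{-L}\le w_i^0$. For $i\notin J$ we use $g_{\kappa_0}(u_i^0)\le\sqrt R/\lambda(u^0)$ and $\Phi\min(L,\Phi)\le2L\Phi^2/(1+\Phi)$. Comparing with the definition of $P$, we obtain $\eta M_0\le2L\sqrt RP_0$, which proves (i).

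Next we show that three kinds of error are $O(\eta P_0)$ in every round. Each estimate uses Proposition 5.1 and (5.2).

First, let $\ell_i=\eta|\sigma_i|/a_i\le\eta$ be the length of the step before clipping, with $\ell_i=0$ if $i$ overflows. Since $a_i\ge1/(1+\kappa_0)$,

$$\sum_i\ell_i|\sigma_i|\le\eta(1+\kappa_0)=O(\eta P_0). \tag{5.7}$$

Second, if $i\notin K$ overflows, then $g_{\kappa_0}(u_i)<|\sigma_i|\le1$, so $g(u_i)<\kappa_0|\sigma_i|$. Also $\Phi_i\le2\Gamma^2g(u_i)=8\sqrt r\,g(u_i)$. Therefore

$$\frac1\eta\sum_{i\notin K\text{ overflows}}\Phi_i|\sigma_i|\le\frac{8\sqrt r\,\kappa_0}\eta=O(\eta P_0). \tag{5.8}$$

Third, if a useful step is clipped, then $u_i$ lies between $u_i^0$ and $v_i$, at distance at least $L-1$ from $u_i^0$. Therefore

$$\sum_{\text{useful, clipped}}\Phi_i|\sigma_i|\le e^{1-L}\|\Phi^0\|_1=O(\eta P_0). \tag{5.9}$$

We now bound the increase in the potential of one coordinate. Put $\chi_i^j=|\sigma_i^j|/\eta$ if $i$ overflows in round $j$. Put $\chi_i^j=2|\sigma_i^j|$ if it does not overflow and $\sigma_i^j$ is wrong. Put $\chi_i^j=0$ otherwise. We claim that, for $t'<t\le T'$,

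$$M_i^t-M_i^{t'}\le\sum_{t'\le j<t}\Big(\min(\Phi_i^j,\Phi_i^t)\,\chi_i^j+2\ell_i^j|\sigma_i^j|\Big). \tag{5.10}$$

To see this, set the integrand to zero outside the segment between $v_i$ and $u_i^t$. This leaves $M_i^t$ unchanged, does not increase $M_i^{t'}$, and bounds the factor $\phi$ by $\Phi_i^t$. It suffices to bound the increase of the truncated integral in each round $j$.

If $i$ overflows, the increase is at most $\eta^{-1}w_i^j\min(\Phi_i^j,\Phi_i^t)$, because $\int_0^\xi\phi\le\phi(\xi)$ for $\xi\ge0$. In this case $w_i^j<|\sigma_i^j|$, as required. If $i$ does not overflow, write $\ell=\ell_i^j$. Along the step,

$$e^{-\ell}\Phi_i^j-\ell\le\phi\le e^\ell(\Phi_i^j+\ell),\qquad e^{-\ell}a_i^j\le w_i^j+g_{\kappa_0}\le e^\ell a_i^j. \tag{5.11}$$

As $e^{2\ell}\le2$, the increase is at most $2|\sigma_i^j|(\min(\Phi_i^j,\Phi_i^t)+\ell)$. If the signal is useful and $\Phi_i^j>0$, the step moves toward $v_i$ without passing it, so there is no increase. This proves (5.10).

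For (iii), sum (5.10) over $i$. In the rounds of $I\setminus I'$, which are regular, bound the minimum by $\Phi_i^j$ and use (5.8). In the rounds of $I'$, bound it by $\Phi_i^t$, and use $\chi_i^j\le|\sigma_i^j|/\eta$ and (5.4). The remaining terms are covered by (5.7).

For (ii), consider an index with $\Phi_i^t>0$ that takes a useful, unclipped step. The lower bounds in (5.11) give
$$\Phi_i^t|\sigma_i^t|\le2(M_i^t-M_i^{t+1})+2\ell_i^t|\sigma_i^t| .$$
The contributions of all other indices to $U_t$ are covered by (5.8) and (5.9). For those indices, (5.10) gives
$$0\le2(M_i^t-M_i^{t+1})+2\Phi_i^t\chi_i^t+4\ell_i^t|\sigma_i^t| .$$
Adding these inequalities and using (5.7) and (5.8) proves (ii). ∎

### 5.3. Recovery from bad rounds

The *density* of an interval of rounds is the fraction of its rounds that are bad. Let $\pi_t$ be the largest density of an interval whose last round is $t$. Put

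$$G(\alpha)=\{t<T':\pi_t\le\alpha\},\qquad \Sigma(\alpha)=\sum_{t\in G(\alpha)}F_t .$$

Both are nondecreasing in $\alpha$, and for $\alpha<1$ every round of $G(\alpha)$ is regular. An *$\alpha$-gap* is a maximal interval of rounds outside $G(\alpha)$. The next result is a discrete form of Riesz's rising sun lemma [17].

**Proposition 5.3.** *Let $\alpha>0$. Every nonempty initial segment of an $\alpha$-gap has density greater than $\alpha$. If $I=[t',t)$ is an $\alpha$-gap with $t<T'$, then*

$$(\alpha-\pi_t)|I|\le\alpha,\qquad |I\setminus G(N\alpha)|\le2|I|/N. \tag{5.12}$$

*Proof.* For a round $j\notin G(\alpha)$, take the shortest interval that ends at $j$ and has density greater than $\alpha$. Its proper final segments have density at most $\alpha$, so all its initial segments have density greater than $\alpha$. It therefore lies inside the gap containing $j$. Removing such intervals from the right, one at a time, partitions any initial segment of the gap. This proves the first claim.

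Let $I$ contain $B$ bad rounds. Since $t\in G(\alpha)$,
$$\alpha|I|<B\le\pi_t(|I|+1)\le\pi_t|I|+\alpha\le2\alpha|I| .$$
This gives the first inequality in (5.12). Each $N\alpha$-gap that meets $I$ lies inside $I$. By the first claim, these gaps have total length at most $B/(N\alpha)\le2|I|/N$. ∎

**Proposition 5.4.** *For either choice in (5.1), $\Sigma(\alpha_0)=O(\eta TP_0)$.*

*Proof.* Let $\alpha<1$. Sum (5.5) over $G(\alpha)$, apply parts (i) and (ii) of Proposition 5.2, and telescope up to the last round of $G(\alpha)$. For an absolute constant $C_1$ we obtain

$$\Sigma(\alpha)\le C_1\Big[\eta TP_0+e^{-2h}\Sigma(\alpha)+\sum_{[t',t)}\max(0,M_t-M_{t'})\Big], \tag{5.13}$$

where the sum runs over the $\alpha$-gaps with $t<T'$.

Under (5.1b), $G(\alpha_0)$ consists of the rounds before the first bad one. The sum in (5.13) is then empty, and the result follows because $C_1e^{-2h}\le1/2$.

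Now assume (5.1a), and let $N\alpha<1$. Apply Proposition 5.2(iii) to each gap $I$ in the sum, with $I'=I\setminus G(N\alpha)$. By (5.12), the coefficient of $Q_t$ is at most $4L^{-5/2}|I|$, and $|I|\le\min\{T,\alpha/(\alpha-\pi_t)\}$. The terms $W_j$ total at most $e^{-2h}\Sigma(N\alpha)$. Hence

$$\Sigma(\alpha)\le C_2\Big[\eta TP_0+e^{-2h}\Sigma(N\alpha)+L^{-5/2}\sum_{t\in G(\alpha)}\min\Big\{T,\frac{\alpha}{\alpha-\pi_t}\Big\}Q_t\Big].$$

Suppose that $2N\alpha<1$, and average this inequality over the thresholds in $[\alpha,(1+1/k)\alpha]$. In the last sum, the average coefficient of any $Q_t$ is at most

$$\frac k\alpha\int_0^{2\alpha}\min\{T,2\alpha/\xi\}\,d\xi=2k(1+\ln T)\le2L^2 .$$

By monotonicity of $\Sigma$, there is an absolute constant $C$ such that

$$\Sigma(\alpha)\le C\Big[\eta TP_0+e^{-2h}\Sigma(2N\alpha)+L^{-1/2}\Sigma\big((1+1/k)\alpha\big)\Big]. \tag{5.14}$$

We claim that, for all $\alpha>0$,

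$$\Sigma(\alpha)\le TP_0\big(2C\eta+X(\alpha)\big),\qquad X(\alpha)=e^{2L}(2N\alpha)^k .$$

For $2N\alpha\ge1$ this follows from (5.6). Both arguments on the right of (5.14) exceed $\alpha$ by a factor of at least $1+1/k$, so we may use downward induction. We have $e^{-2h}X(2N\alpha)=X(\alpha)/L$ and $X((1+1/k)\alpha)\le3X(\alpha)$. Thus (5.14) gives

$$\frac{\Sigma(\alpha)}{TP_0}\le C\eta+C\big(L^{-1}+3L^{-1/2}\big)\big(2C\eta+X(\alpha)\big)\le2C\eta+X(\alpha),$$

provided that $L_0$ is large enough. Finally, $X(\alpha_0)=e^{-L}\le\eta$. ∎

### 5.4. The number of solves

*Proof of Theorem 3.1.* At the start of an epoch, let

$$Y=\ln(12P)>1,\qquad V=\sum_{i\in K}\ln(2/w_i)\ge0 .$$

Let $Y'$ and $V'$ be the values at its end. If a terminal scaling is reached, set $Y'=0$ and evaluate $V'$ at the current weights. Let $B$ be the number of bad rounds actually executed. Expectations are over $\tau$, conditional on the starting state.

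If $\tau\ge T'$, then $Y'=0\le Y-1$. If $\tau<T'$, then $Y'\le\ln(12P_\tau)$, because (5.3) does not increase the weights. So $Y'\le Y+2L$ always, by (5.6). Moreover, $Y'>Y-1$ is possible only if $\tau<T'$ and one of three events occurs.

- *$\tau\in G(\alpha_0)$ and $P_\tau>P_0/e$.* This has probability $O(\eta)$, by Proposition 5.4.
- *$\tau\notin G(\alpha_0)$ and $B<\eta\alpha_0T$.* Apply the first claim of Proposition 5.3 to the rounds before the largest such value of $\tau$. It shows that there are at most $1+\eta T$ such values, so the probability is at most $2\eta$.
- *$B\ge\eta\alpha_0T$.* This has probability at most $\mathbb E B/(\eta\alpha_0T)$.

Since $\eta=L^{-2}$ and $L_0$ is large, it follows that

$$\mathbb E(Y'-Y)\le-1+(2L+1)\Big(O(\eta)+\frac{\mathbb EB}{\eta\alpha_0T}\Big)\le-\frac12+\frac{3L^3}{\alpha_0T}\,\mathbb EB .$$

Each bad round doubles a weight in $K$, so (5.3) gives $V'-V\le-B\ln2+2rT/R$. By the first inequality in (5.2), the nonnegative quantity

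$$Y+\frac{5L^3}{\alpha_0T}\,V$$

decreases in expectation by at least $1/4$ in every epoch. Initially $Y\le\ln(7680ne^\Lambda)\le\Lambda+L$ and $V\le rL$. The expected number of epochs is therefore at most $4(\Lambda+L)+20L^4r/(\alpha_0T)$. By Proposition 4.1, the expected number of solves is

$$O\Big(e^{2h}L\,\big(T(\Lambda+L)+L^4r/\alpha_0\big)\Big). \tag{5.15}$$

Under (5.1a), each of $e^{2h}$, $1/\alpha_0$, and $T/\sqrt r$ is $\exp(O(\sqrt{L\ln L}))$, and (5.15) gives (3.2a). Under (5.1b), we have $T=O(L^{13}r)$, and (5.15) is $O(L^{19}(r^2+r\Lambda))$, which gives (3.2b).

It remains to remove the knowledge of $r$. Run one copy of the algorithm for each guess $\min(2^j,n)$, $0\le j\le\lceil\log_2n\rceil$, and each choice in (5.1). Give the copies one solve each in turn, and stop when any of them stops. The steps are well defined for every guess, and any point returned is valid by Proposition 4.1. One guess satisfies (3.1) and is at most twice the least such integer. The cost increases by a factor $O(\log n)$, which is absorbed in (3.2). ∎

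## 6. Comparison with earlier estimates

### 6.1. The meaning of $r$

Suppose that both instances satisfy the hypotheses of Theorem 2.1 and that $x^0$ lies on the original central path. As $\mu\downarrow0$, the two central paths converge to strictly complementary solutions $(x^*,s^*)$ and $(\bar x^*,\bar s^*)$; see [18]. The ratio $e^{v_i}$ tends to $\bar x_i^*/x_i^*$ if both these numbers are positive, and to $s_i^*/\bar s_i^*$ if both of those are positive.

For small $\mu$, therefore, only two kinds of index can be counted in (3.1). The first are those that change sides in the optimal partition. The second are those whose positive primal or dual value changes by a factor of at least 2. A small change of partition alone does not imply that $r$ is small.

A small value of $r$ imposes no structure on the matrix. Take any $A$ of full row rank and any $v$ and $y$. With $\mathbf 1$ the vector of ones and exponentials taken componentwise, set
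$$b=A\mathbf 1,\qquad c=\mu\mathbf 1,\qquad \bar b=Ae^v,\qquad \bar c=\mu e^{-v}+A^Ty .$$
The primal central points of $(A,b,c)$ and $(A,\bar b,\bar c)$ are $\mathbf 1$ and $e^v$. Thus every $v$ occurs with every such matrix, and the perturbation is in general dense.

### 6.2. Relating the bounds

Suppose that $m$ is proportional to $n$ and that the logarithms in (3.3) and (3.4) are of order $\log n$. Both (3.3) and the rank-dependent bound of [11] are then $n^{1/2+o(1)}$. Our estimate is $n^{o(1)}r$, which is polynomially smaller whenever $r\le n^{\beta}$ for a fixed $\beta<1/2$. If $r$ is polylogarithmic in $n$, so is (3.2b).

Corollary 3.2 also allows larger perturbations than (3.3), includes changes in $A$, and uses only the last iterate. It does not improve (3.3) when $r$ is comparable to $n$. Where both apply, running the two strategies side by side costs at most twice the smaller estimate. These comparisons count linear systems. We make no claim to improve the arithmetic complexity of dense LP obtained in [8].

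The term $\sqrt r\,\Lambda$ has a geometric interpretation in the spirit of [14]. A step with $\|(\Delta x_i/x_i)_i\|\le1/2$ moves $\ln x$ by at most 1. A method restricted to such steps needs at least $\|v\|$ of them to go from $x^0$ to $\bar x$, even if it knows $\bar x$. When $r$ components of $v$ have magnitude $\Lambda$, this is at least $\sqrt r\,\Lambda$ steps. For $\Lambda\ge\sqrt r$, (3.2a) matches that count within the factor $n^{o(1)}$. This is a benchmark only, and not a lower bound for all methods based on linear systems.

## 7. Conclusions

For a strictly feasible perturbed instance of full row rank, we have bounded the cost of a warm start by the number of variables that change substantially and the logarithm of the largest change. The dimension enters only through a subpolynomial factor, and the variables in question need not be identified.

The proof of Theorem 3.1 uses the linear equations only through the inequalities $\|z(p)-z(p')\|\le\|p-p'\|$ and $\sum_iE_i\le0$. Both hold for strictly feasible monotone linear complementarity problems. The theorem therefore carries over to that class, with the corresponding Newton system as the unit of work.

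We do not know whether the additive term $r$ in (3.2a) is necessary, or whether $\psi(n)$ can be replaced there by a power of $\log n$.
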